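# Community Recovery in Hypergraphs from General Boolean Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized Censored Block Model, two hidden communities on $n$ nodes are to be recovered from noisy measurements of random groups of $d$ nodes. Ahn, Lee and Suh showed that, with parity measurements, $O(n)$ samples suffice exactly when $d=\Omega(\log n)$. We replace parity by an arbitrary Boolean function $f$ of randomly signed labels, with variance bounded away from zero, and let $d$ grow up to a small power of $n$. We determine the sharp threshold for exact recovery for every such $f$, and show that it is governed by the noise sensitivity of $f$. In particular, $O(n)$ samples suffice if and only if the noise sensitivity at scale $\delta$ is $\Omega(\delta\log(1/\delta))$ at all scales down to $1/n$. We also characterize the monotone measurements that attain the Shannon limit, and show that the counting and genie-aided bounds can both miss the threshold by a factor of order $\log n$.**

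## I. Introduction

Community recovery asks for a hidden partition of $n$ nodes, given noisy information about small groups of them. In the generalized Censored Block Model (CBM) of Ahn, Lee and Suh [1], each sample is the parity of the labels on a random hyperedge of size $d$, flipped with probability $\theta$. They allowed $d$ to grow with $n$, and proved that the number of samples needed for exact recovery is of order

$$\max\Big\{\frac{n}{1-H_2(\theta)},\ \frac{n\log n}{\kappa d}\Big\},\qquad \kappa=(\sqrt{1-\theta}-\sqrt\theta)^2 .$$

The first term is a counting bound: the samples must carry $n$ bits. The second is a genie-aided bound: each label must be decodable when all the others are known. Thus large hyperedges remove the factor $\log n$ that pairwise measurements require.

Parity is a special measurement, and these proofs rely on its linearity. The journal version [2] defines the model for a general function, but treats growing $d$ only for parity. What property of a multi-way measurement makes it efficient, and are these two bounds the only obstacles?

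We answer both questions for a general Boolean function $f$. Let $\mathrm{NS}(\delta)$ be the probability that $f$ changes when each coordinate of a uniform input is flipped with probability $\delta$, and put

$$\Lambda_n=\max_{1/n\le\delta\le1/10}\ \frac{\delta\log(1/\delta)}{\kappa\,\mathrm{NS}(\delta)}. \tag{1}$$

Our findings are the following.

- Exact recovery has a sharp threshold at $\alpha_n n$ samples, where $\alpha_n$ is given by one variational formula in all regimes.
- We always have $\alpha_n\asymp\Lambda_n$, and $\alpha_n\sim\Lambda_n$ whenever the sample complexity is superlinear.
- For balanced noise-sensitive $f$, we have $\alpha_n\sim\max\{1/(1-H_2(\theta)),\Lambda_n\}$.
- The maximum in (1) can occur at an intermediate scale. Recovery is then blocked by an obstacle that neither classical bound detects.

Sec. II describes the model and Sec. III states the results. Secs. IV and V prove the two theorems, Sec. VI treats examples, and Sec. VII concludes. The technical lemmas are proved in the appendices.

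### A. Connection with channel coding

The noiseless samples form a random low-density generator code, in general nonlinear, which is sent over a binary symmetric channel. Our threshold says that its largest reliable rate is asymptotically $1/\alpha_n$.

In an LT code [7], [8], each code bit is a parity whose size is drawn from a degree distribution. Our results show that the squared Fourier coefficients of $f$ play the role of that distribution. A constant rate is possible exactly when their truncated means grow at least as fast as those of Luby's soliton distribution (Corollary 1).

### B. Related Work

The threshold for $d=2$ is due to [3], [4]. For bounded $d$, sharp thresholds are known for parity and homogeneity measurements [1], [2] and for mixtures of parities [6]. In these works, as in the stochastic block model [5], the genie-aided bound is tight. Majority-based codes are studied in [9] from the viewpoint of bit error, and recent algorithms for noisy parities appear in [24]. We know of no earlier characterization of exact recovery, even up to constants, for a general function of unboundedly many labels.

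One step of our proof computes the conditional entropy of the labels. For bounded $d$, its limit was shown to exist in [10] and was identified in [11], under convexity hypotheses on the measurement. A critical-point description for a block model without such a hypothesis is given in [12]. For dense generalized linear models there is a sup-inf formula [13]. The convexity behind sup-inf formulas fails for general side channels [14]. We use that it holds for symmetric binary channels, a fact closely related to entropy inequalities in [15].

That step builds on adaptive interpolation [16], [17], the Aizenman–Sims–Starr scheme [18], and pinning [19], [11]. Since $d$ grows, we need polynomial error rates, and Lemma 5 takes the place of multi-overlap concentration [20]. The passage to noise sensitivity uses the Friedgut–Kalai–Naor theorem [22].

### C. Notations

Logarithms are natural and entropies are in nats, except that $H_2$ is the binary entropy in bits. Let $h(u)$ be the entropy of a sign with mean $u$, and let $\langle U\rangle_W=\mathbb E[U\mid W]$. Put $\rho=1-2\theta$, so that $\kappa=1-\sqrt{1-\rho^2}$, and

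$$\alpha_{\rm Sh}=\frac{1}{1-H_2(\theta)}=\frac{\log2}{\log 2-h(\rho)}.$$

We identify $f:\{\pm1\}^d\to\{\pm1\}$ with its multilinear extension, whose coefficients are $\hat f(S)$. Let $\mathrm{Inf}_j$ be the probability that flipping coordinate $j$ changes $f$, and let $\mathrm{Inf}(f)=\sum_j\mathrm{Inf}_j$. Recall [23] that

$$\mathrm{NS}(\delta)=\tfrac12\sum_S\hat f(S)^2\big(1-(1-2\delta)^{|S|}\big). \tag{2}$$

On $(0,1/2]$ this function is concave and nondecreasing. Hence $N(\delta)=\mathrm{NS}(\delta)/\delta$ is nonincreasing there, with $\mathrm{Var}f\le N(\delta)\le\mathrm{Inf}(f)$.

## II. Problem Formulation

### A. Sampling Model

Fix $\theta\in(0,1/2)$ and $v>0$. For each $n$ we are given $d=d_n$ and $f=f_n:\{\pm1\}^d\to\{\pm1\}$ with

$$d\le\bar d:=n^{1/1000},\qquad \mathrm{Var}f\ge v .$$

Constants $c,C>0$ depend only on $\theta$ and $v$, and $n$ is assumed large.

Let $X\in\{\pm1\}^n$ be the labels. The data $\mathcal D$ consist of $\mathrm{Poisson}(\alpha n)$ independent samples. A sample reveals a uniform ordered tuple $(i_1,\dots,i_d)$ of distinct nodes, uniform signs $\sigma_1,\dots,\sigma_d$, and

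$$Y=f(\sigma_1X_{i_1},\dots,\sigma_dX_{i_d})\cdot\xi,$$

where $\xi$ is an independent sign equal to $-1$ with probability $\theta$.

For parity the signs only multiply $Y$ by a known factor, so we get the model of [1] with Poisson sampling. For general $f$ they are the usual random literals of planted constraint satisfaction. They make a worst-case guarantee meaningful: without them, a majority of large arity would be almost constant on unbalanced labels.

### B. Our Goals

**Definition 1.** The error probability is $P_e=\inf_\psi\max_x\Pr[\psi(\mathcal D)\notin\{x,-x\}\mid X=x]$, where $\psi$ ranges over randomized decoders.

We seek the sample complexity $\alpha n$ at which $P_e$ drops from $1$ to $0$. For any $z\in\{\pm1\}^n$, multiplying each $\sigma_j$ by $z_{i_j}$ turns data for $x$ into data for $zx$. So $P_e$ equals the Bayes error under the uniform prior, and we take $X$ uniform from now on.

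## III. Main Results

A *channel* is a probability measure $\pi$ on $[0,1]$. On input $x\in\{\pm1\}$ it draws $a\sim\pi$ and a sign $\xi$ of mean $a$, and outputs $(a,x\xi)$. Every binary-input symmetric channel is equivalent to one of this form.

For a finite measure $\mu$ on $[0,1]$, let $\mathrm{Poi}(\mu)$ be the channel that returns an independent output of the point-mass channel $\delta_u$ for each point $u$ of a Poisson process of intensity $\mu$. Let $V(\mu)$ be the entropy of a uniform input given its output. Define

$$B(\pi,\mu)=\iint[h(au)-h(u)]\,\pi(da)\,\mu(du),\qquad \varphi(\pi)=\inf_\mu\{V(\mu)+B(\pi,\mu)\}.$$

The function $\varphi$ does not depend on $f$, $\theta$ or $n$.

Let $U$ be uniform on $\{\pm1\}^d$, let $Y$ be the noisy value of $f(U)$, and let $Z_j$ be independent $\pi$-outputs of the $U_j$. With $M_j=\langle U_j\rangle_{Z_j}$, set

$$I_f(\pi)=I(U;Y\mid Z)=\mathbb E\,h(\rho f(M))-h(\rho).$$

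**Theorem 1.** *Let*

$$\alpha_n=\sup_{\pi\ne\delta_1}\frac{\varphi(\pi)-1/n}{I_f(\pi)}. \tag{3}$$

*For every fixed $\epsilon>0$,*

$$\begin{cases}P_e\to0&\text{if }\alpha\ge(1+\epsilon)\alpha_n,\\ P_e\to1&\text{if }\alpha\le(1-\epsilon)\alpha_n.\end{cases}$$

Each $\pi$ describes a state of partial knowledge about the labels, and $I_f(\pi)$ is the value of one more sample in that state. The useless channel $\delta_0$ gives the counting bound. Nearly perfect channels give the genie-aided bound $\log n/(\kappa\,\mathrm{Inf}(f))$. The next theorem evaluates (3).

**Theorem 2.** *(a) We have $\alpha_n\asymp\Lambda_n$. If $\Lambda_n\to\infty$, then $\alpha_n=(1+o(1))\Lambda_n$.*

*(b) If $\mathrm{NS}(\delta)\to1/2$ for each fixed $\delta\in(0,1/2)$, then $\alpha_n=(1+o(1))\max\{\alpha_{\rm Sh},\Lambda_n\}$.*

The hypothesis in (b) says that $f_n$ is asymptotically balanced and noise sensitive in the sense of [21]. By (2), $N(1/k)\asymp\sum_S\hat f(S)^2\min\{|S|,k\}$ for $k\ge2$. Part (a) therefore gives the following.

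**Corollary 1.** *Exact recovery is possible with $O(n)$ samples if and only if*

$$\sum_S\hat f(S)^2\min\{|S|,k\}=\Omega(\log k)\quad\text{uniformly for }2\le k\le n.$$

The next two corollaries are proved in Sec. VI.

**Corollary 2.** *Let $f$ be monotone. Linear sample complexity requires $d=\Omega(\log^2n)$, and majority attains it at that size. Moreover, $\alpha_n\to\alpha_{\rm Sh}$ if and only if $\sum_{|S|\le1}\hat f(S)^2\to0$ and $\limsup\Lambda_n\le\alpha_{\rm Sh}$.*

**Corollary 3.** *There are balanced $f_n$ for which the counting and genie-aided bounds are both $O(n)$ samples, while exact recovery needs $\Theta(n\log n)$ samples.*

## IV. Proof of Theorem 1

Put $g_\pi(u)=\int h(au)\,\pi(da)$. If $U$ is a sign, $W$ is any observation, and $Z$ is a fresh $\pi$-output of $U$, then

$$I(U;Z\mid W)=\mathbb E\,g_\pi(\langle U\rangle_W)-g_\pi(1). \tag{4}$$

Suppose that $U$ is uniform and $\gamma$ is the law of $|\langle U\rangle_W|$. Then (4) and the chain rule give $I(U;W\mid Z)=B(\pi,\gamma)$. Also, the channel $x\mapsto(W,xU)$ is equivalent to $\gamma$.

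In the setting that defines $I_f(\pi)$, let $\mu_\pi$ be the sum over $j\le d$ of the laws of $|\langle U_j\rangle_{Y,Z_{-j}}|$. It follows that

$$B(\pi,\mu_\pi)=\sum_jI(U_j;Y\mid Z). \tag{5}$$

Define

$$J(\mu)=\int\big(1-\sqrt{1-u^2}\big)\,\mu(du),\qquad J_f(\pi)=J(\mu_\pi),\qquad \Phi(\alpha)=\sup_\pi\{\varphi(\pi)-\alpha I_f(\pi)\}.$$

Let $p(\pi)=\int\frac{1-a}2\pi(da)$ be the error probability of $\pi$, and let $\mathrm{BEC}_r=r\delta_0+(1-r)\delta_1$.

**Lemma 1.** *For every finite measure $\mu$, we have $\varphi(\mathrm{Poi}(\mu))=V(\mu)+B(\mathrm{Poi}(\mu),\mu)$ and*

$$(\log2)\,e^{-J(\mu)-C\sqrt{J(\mu)}}\le V(\mu)\le e^{-J(\mu)}.$$

**Lemma 2.** *Let $p=p(\pi)$, $t\in[0,1/2]$ and $q\in(0,1)$. Then:*

- *(a) $I_f(\pi)\ge\rho^2\,\mathrm{NS}(p)$ and $I_f(\mathrm{BEC}_{2t})\le C\,\mathrm{NS}(t)$;*
- *(b) $0\le\varphi(\pi)\le\min\{\log2,\ q+Cp\log(1/q)\}$;*
- *(c) $\varphi(\pi)-\alpha I_f(\pi)\le e^{-\alpha J_f(\pi)}$;*
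- *(d) $\Phi(\alpha)\ge V(\alpha\mu_{\mathrm{BEC}_{2t}})-\alpha I_f(\mathrm{BEC}_{2t})$;*
- *(e) $|J_f(\pi)-\kappa\,\mathrm{Inf}(f)|\le Cd^2p$.*

**Lemma 3.** *Uniformly over $f$ and $d,\alpha\le\bar d$,*

$$H(X\mid\mathcal D)=n\Phi(\alpha)+O(n^{39/40}),\qquad \mathrm{Var}\,\log P(X\mid\mathcal D)=O(n\bar d^3).$$

Note that $\Phi(\alpha)>1/n$ if and only if $\alpha<\alpha_n$. Taking $\pi=\delta_0=\mathrm{Poi}(0)$ in (3), and using Lemma 2(a),(b) with $q=1/n$, we get

$$1\le\alpha_{\rm Sh}-o(1)\le\alpha_n\le C\log n. \tag{6}$$

Since $P_e$ is monotone in $\alpha$, it suffices to treat $\alpha=(1\pm\epsilon)\alpha_n$ with $\epsilon<1/2$.

### A. Achievability

Let $\alpha=(1+\epsilon)\alpha_n$. Lemma 2(d) with $t=0$ gives $V(\alpha_n\mu_{\delta_1})\le\Phi(\alpha_n)\le1/n$. By Lemmas 1 and 2(e),

$$\alpha_n\kappa\,\mathrm{Inf}(f)\ge(1-o(1))\log n. \tag{7}$$

Given $X$, let $\beta(x)$ be the probability that a sample has different noiseless values under $x$ and $X$. Given $r$ such samples, $x$ is at least as likely as $X$ with probability at most $(1-\kappa)^r$, by the Chernoff bound. For $\mathrm{Poisson}(m)$ samples this gives

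$$\Pr[x\text{ is at least as likely as }X]\le e^{-\kappa m\beta(x)}. \tag{8}$$

Let $k$ be the Hamming distance from $x$ to $\{X,-X\}$. We bound $\beta(x)$ in two ranges.

*Far vectors.* If nodes were drawn with replacement, $\beta(x)$ would be $\mathrm{NS}(k/n)$ or $\mathrm{NS}(1-k/n)$. Both are at least $vk/n$ by (2). Hence

$$\beta(x)\ge vk/n-d^2/n. \tag{9}$$

*Near vectors.* Let $1\le k\le2n^{0.99}$, so that $dk/n\to0$. A tuple avoids the $k$ exceptional nodes with probability $w_0=1-o(1)$. It meets them only at a given position $j$ with probability $w_1=(1-o(1))k/n$. If $x$ is near $X$, then $\beta(x)\ge w_1\mathrm{Inf}(f)$. If $x$ is near $-X$, put $a=\Pr[f(U)\ne f(-U)]$. Then

$$\beta(x)\ge w_0a+w_1\sum_j(\mathrm{Inf}_j-a)\ge w_1\mathrm{Inf}(f),$$

because $w_0\ge dw_1$. By (7) and (8), the probability that some near vector is at least as likely as $X$ is at most

$$\sum_{k\ge1}2n^k\,n^{-(1+\epsilon/2)k}\to0. \tag{10}$$

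Now split the data into independent Poisson parts $\mathcal D_1,\mathcal D_2$ of mean sizes $\alpha_nn$ and $\epsilon\alpha_nn$. Decode in three steps.

1. List all $x$ with $P(x\mid\mathcal D_1)\ge e^{-n^{0.98}}$. There are at most $e^{n^{0.98}}$ of them. Lemma 3 gives $H(X\mid\mathcal D_1)=O(n^{0.975})$, so by Markov's inequality the list contains $X$ with high probability.
2. Let $\hat x$ be the listed vector that is most likely under $\mathcal D_2$. By (8), (9) and a union bound over the list, $\hat x$ is within distance $n^{0.99}$ of $\pm X$ with high probability.
3. Among vectors within distance $n^{0.99}$ of $\pm\hat x$, output the one that is most likely under all the data. By (10), it is $\pm X$ with high probability.

Thus $P_e\to0$.

### B. Converse

Let $\alpha=(1-\epsilon)\alpha_n$. For each $\tau>0$, any decoder succeeds with probability at most $\Pr[P(X\mid\mathcal D)>\tau]+2\tau$. So it suffices to show that $P(X\mid\mathcal D)\to0$ in probability.

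Put $\alpha'=(1-\epsilon/2)\alpha_n$, and choose $\pi$ with $\varphi(\pi)-\alpha'I_f(\pi)>1/n$.

*Case 1: $p(\pi)\ge n^{-0.01}$.* Lemma 2(a) and (6) give $\Phi(\alpha)\ge\frac\epsilon2\alpha_nI_f(\pi)\ge c\epsilon n^{-0.01}$. By Lemma 3, $-\log P(X\mid\mathcal D)$ has mean $\Omega(n^{0.99})$ and standard deviation $O(n^{0.51})$. Chebyshev's inequality finishes this case.

*Case 2: $p(\pi)<n^{-0.01}$.* Lemma 2(c) gives $\alpha'J_f(\pi)<\log n$. Lemma 2(e) gives $J_f(\pi)=(1+o(1))\kappa\,\mathrm{Inf}(f)$. Hence $\lambda:=\alpha\,\mathrm{Inf}(f)$ satisfies $\kappa\lambda\le(1-\epsilon/3)\log n$.

Call a sample *pivotal* for node $i$ if flipping $X_i$ changes its noiseless value. There are $\mathrm{Poisson}(\lambda)$ such samples. Let $W_i$ be the number of uncorrupted ones minus the number of corrupted ones. If $W_i=0$, flipping $X_i$ preserves the likelihood.

Let $b=\sqrt{(1-\theta)/\theta}$, and let $S$ be the difference of two independent $\mathrm{Poisson}(\lambda\sqrt{\theta(1-\theta)})$ variables. Expanding the Poisson probabilities gives

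$$\Pr[W_i=r]=e^{-\kappa\lambda}\,b^r\,\Pr[S=r]. \tag{11}$$

By Cauchy–Schwarz, $0$ is a mode of $S$. Chebyshev's inequality then gives $\Pr[S=0]\ge c/(1+\sqrt\lambda)$. Therefore $n\Pr[W_i=0]\to\infty$.

For $i\ne j$, the number $R$ of samples pivotal for both nodes is Poisson with mean $\lambda_2\le\alpha d^2/(n-1)\to0$. Deleting these samples leaves independent variables $W_i',W_j'$, which obey (11) with $\lambda-\lambda_2$ in place of $\lambda$. In particular, $\Pr[W_i'=r]\le b^{|r|}\Pr[W_i'=0]$. So

$$\Pr[W_i=W_j=0]\le\mathbb E[b^{2R}]\,\Pr[W_i'=0]^2\le e^{\lambda_2(b^2+1)}\Pr[W_i=0]^2.$$

By Chebyshev's inequality, the number of $i$ with $W_i=0$ tends to infinity in probability. Its reciprocal bounds $P(X\mid\mathcal D)$, which proves Theorem 1. ∎

## V. Proof of Theorem 2

Call $t\le1/4$ a *$K$-flat scale* if $N(t/K)\le(1+1/K)N(2t)$. The next lemma is the source of the constant $\kappa$ in (1). Its proof shows that, at a flat scale, almost all the variance of a random restriction of $f$ comes from restrictions close to a single signed coordinate.

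**Lemma 4.** *For all $t\in(0,1/2]$, $J_f(\mathrm{BEC}_{2t})\le C_1N(t)$ with $C_1=C_1(\theta)$. For every $\epsilon>0$ there is $K\ge2$, independent of $f$, such that at every $K$-flat scale $t$,*

$$J_f(\mathrm{BEC}_{2t})\le(1+\epsilon)\kappa N(t),\qquad J_f(\pi)\ge(1-\epsilon)\kappa N(t)\quad\text{whenever }p(\pi)\le t/K.$$

Given $K$ and $A$, choose $r\ge1$ with $(1+1/K)^r\ge A$, and put $Q=(2K)^r$. Comparing $N$ at the points $(2K)^j\delta$ shows that, for $Q\delta\le1/2$,

$$N(\delta)\le A\,N(Q\delta)\ \Longrightarrow\ \text{some }t\in[K\delta,Q\delta]\text{ is }K\text{-flat}. \tag{12}$$

Fix $\epsilon\in(0,1)$ for the rest of this section.

### A. Achievability

Put $\alpha=(1+\epsilon)\Lambda_n$, so that

$$\alpha\kappa N(t)\ge(1+\epsilon)\log(1/t)\qquad(1/n\le t\le1/10). \tag{13}$$

We claim that there is a constant $p_0>0$ such that $\varphi(\pi)-\alpha I_f(\pi)\le1/n$ whenever $0<p:=p(\pi)\le p_0$. Let $q=\max\{p,1/n\}$. By Lemma 2(a),(b), for some constant $C_2$,

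$$\varphi(\pi)\le1/n+C_2\rho^2p\log(1/q),\qquad I_f(\pi)\ge\rho^2pN(q).$$

This proves the claim if $\alpha N(q)\ge C_2\log(1/q)$.

Otherwise, take $K$ from Lemma 4 for accuracy $\epsilon/10$, and take $Q$ from (12) with $A=2C_2$. For small $q$, (13) gives $\alpha N(Qq)\ge\frac12\log(1/q)$, so $N(q)\le A\,N(Qq)$. Hence there is a flat scale $t\in[Kq,Qq]$. By Lemma 4 and (13), for small $q$,

$$(1-\tfrac\epsilon{10})\,\alpha J_f(\pi)\ge(1-\tfrac\epsilon{10})^2(1+\epsilon)\log\tfrac1{Qq}\ge(1+\tfrac\epsilon2)\log\tfrac1q .$$

Apply Lemma 2(c) at density $(1-\epsilon/10)\alpha$. Since $\alpha N(q)\ge1$ by (13), we get

$$\varphi(\pi)-\alpha I_f(\pi)\le q^{1+\epsilon/2}-\tfrac\epsilon{10}\rho^2p.$$

The right side is at most $1/n$ if $q=1/n$, and is negative if $q=p$ is small. This proves the claim. Consequently,

$$\alpha_n\le\max\Big\{(1+\epsilon)\Lambda_n,\ \sup_{p(\pi)\ge p_0}\frac{\log2}{I_f(\pi)}\Big\}. \tag{14}$$

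The second term is $O(1)$ by Lemma 2(a), and $\Lambda_n\ge c$. This gives the upper bounds in (a).

Under the hypothesis of (b), uniformly over $p(\pi)\ge p_0$,

$$\mathbb Ef(M)^2=\sum_S\hat f(S)^2(\mathbb EM_1^2)^{|S|}\le1-2\,\mathrm{NS}(p_0)\to0 .$$

So $I_f(\pi)\to\log2-h(\rho)$, and the second term of (14) tends to $\alpha_{\rm Sh}$.

### B. Converse

We claim that there is a constant $\delta_0>0$ such that, for $1/n\le\delta\le\delta_0$,

$$\alpha_n\ge\alpha:=(1-\epsilon)\frac{\log(1/\delta)}{\kappa N(\delta)}. \tag{15}$$

Take $K$ from Lemma 4, and take $Q$ from (12) with $A=C_1/\kappa$. If $N(\delta)>A\,N(Q\delta)$, let $t=Q\delta$. Otherwise let $t$ be the flat scale given by (12). In both cases $\delta\le t\le Q\delta$ and $J_f(\mathrm{BEC}_{2t})\le(1+\epsilon)\kappa N(\delta)$. Lemmas 1 and 2(a),(d) now give

$$\Phi(\alpha)\ge(\log2)\,\delta^{1-\epsilon^2}e^{-C\sqrt{\log(1/\delta)}}-CQ\,\delta\log(1/\delta).$$

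For small $\delta$ this exceeds $\delta\ge1/n$, which proves (15).

The scales $\delta\ge\delta_0$ contribute $O(1)$ to (1), and $\alpha_n\ge1$. This gives the lower bounds in (a).

Under the hypothesis of (b), these scales contribute at most $(\frac15\log10+o(1))/\kappa<(\log2)/\kappa$. Comparing power series in $\rho$ shows that $\log2-h(\rho)\le\kappa$, so their contribution is below $\alpha_{\rm Sh}$. Together with (6) and (15), this proves (b). ∎

## VI. Examples

### A. Parity and recursive majority

For parity, (2) gives

$$1/\mathrm{NS}(\delta)\le1/(\delta\,\mathrm{Inf}(f))+4. \tag{16}$$

For recursive 3-majority of depth $\ell$, we have $d=3^\ell$ and $\mathrm{Inf}(f)=(3/2)^\ell$. Its noise sensitivity is the $\ell$-th iterate of $g(x)=\frac32x-\frac32x^2+x^3$. On $(0,1/2)$ we have $g(x)>x$ and $1/g(x)\le\frac2{3x}+\frac43$, so (16) holds again.

When $d\to\infty$, both functions satisfy the hypothesis of Theorem 2(b). By (16), the scales $\delta\le\delta_0$ contribute $\log n/(\kappa\,\mathrm{Inf}(f))+O(\delta_0\log(1/\delta_0))$ to (1). Larger scales contribute less than $\alpha_{\rm Sh}$. Hence

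$$\alpha_n\sim\max\Big\{\alpha_{\rm Sh},\ \frac{\log n}{\kappa\,\mathrm{Inf}(f)}\Big\}.$$

For parity this equals the lower bound of [1]. Recursive majority shows that a monotone measurement can attain the Shannon limit with $d=O(\log^{2.71}n)$.

### B. Monotone measurements: proof of Corollary 2

For monotone $f$ we have $\mathrm{Inf}_j=\hat f(\{j\})$, so $\mathrm{Inf}(f)\le\sqrt d$ and $\Lambda_n\ge\log n/(\kappa\sqrt d)$.

Majority on an odd number $d$ of inputs has Fourier weight at least $ck^{-3/2}$ at each odd level $k\le d$ [23, Sec. 5.3]. Hence $N(\delta)\ge c\sqrt{\min\{d,1/\delta\}}$, and $\Lambda_n=O(1+\log n/\sqrt d)$. Theorem 2(a) gives the first assertion.

For any $f$, let $w=\sum_{|S|\le1}\hat f(S)^2$ and $r=\rho^2w/4$. Take $\pi=\mathrm{BEC}_{1-r}=\mathrm{Poi}(-\log(1-r)\,\delta_1)$. Lemma 1 and the bound $h(u)\le\log2-u^2/2$ give

$$\varphi(\pi)=(1-r)(1-\log(1-r))\log2\ge(1-r^2)\log2,$$

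$$I_f(\pi)\le\log2-h(\rho)-\rho^2rw/2\le(1-2r^2)(\log2-h(\rho)).$$

So $\alpha_n\to\alpha_{\rm Sh}$ forces $w\to0$.

The Benjamini–Kalai–Schramm theorem [21] states that $\sum_j\mathrm{Inf}_j^2\to0$ implies $\sum_{1\le|S|\le k}\hat f(S)^2\to0$ for every fixed $k$. For monotone $f$, the condition $w\to0$ therefore implies the hypothesis of Theorem 2(b). That theorem gives the second assertion. ∎

### C. An intermediate obstacle: proof of Corollary 3

Let $r\to\infty$ be an integer with $r\le(\log n)/1000$. Put $\eta=2^{-r}$ and $k=\lceil2^r\log n\rceil$. On $2+r+k$ inputs define

$$f(x,y,z)=\begin{cases}x_1x_2\,z_1\cdots z_k&\text{if }y_1=\dots=y_r=1,\\ x_1x_2&\text{otherwise.}\end{cases}$$

This function is balanced, and $\mathrm{Inf}(f)\ge\eta k\ge\log n$. So both classical bounds are $O(n)$.

All its Fourier weight lies on sets of size at least $2$, and weight $\eta$ lies on sets of size at least $k$. Also $\Pr[f\ne x_1x_2]=\eta/2$. Thus

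$$\max\Big\{2\delta(1-\delta),\ \tfrac\eta2(1-e^{-2\delta k})\Big\}\le\mathrm{NS}(\delta)\le2\delta+\eta.$$

For $\delta\le\eta/r^2$, the ratio in (1) is at most $(2\delta+1/k)\log(1/\delta)/(\kappa\eta)=O(1)$. For larger $\delta$ it is at most $(1+o(1))\,r\log2/(2\kappa)$, and $\delta=r\eta$ attains this asymptotically. By Theorem 2(a),

$$\alpha_n\sim\frac{r\log2}{2\kappa}.$$

Taking $r=\lfloor(\log n)/1000\rfloor$ proves the corollary. ∎

## VII. Conclusion

We determined the exact recovery threshold of the generalized CBM for general Boolean measurements of growing size. Its order is set by the noise sensitivity profile of the measurement. So is its leading constant, whenever the threshold is superlinear or the measurement is balanced and noise sensitive.

The exponent in $d\le n^{1/1000}$ is not optimized, and the proof does not reach the range $d\le n/2$ that [1] treats for parity. It also uses the random signs and a fixed positive noise level. Our decoder takes exponential time, and we make no claim about efficient recovery.

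## Appendix A. Proofs of Lemmas 1, 2 and 4

**Proof of Lemma 1.** Let $L$ be the log-likelihood ratio of $\mathrm{Poi}(\mu)$ under input $+1$, so that $V(\mu)=\mathbb E\log(1+e^{-L})$. The Mellin transform of $\log(1+x)$ is $\pi/(s\sin\pi s)$ for $-1<\operatorname{Re}s<0$. Inverting it on $\operatorname{Re}s=-1/2$ gives

$$\log(1+e^{-L})=\int_{\mathbb R}\frac{e^{-(1/2-\mathrm i\omega)L}}{(1-2\mathrm i\omega)\cosh\pi\omega}\,d\omega .$$

For one output of $\delta_u$, the mean of $e^{-(1/2-\mathrm i\omega)L}$ is $\chi_\omega(u)=\sqrt{1-u^2}\cos(\omega\ell_u)$, where $\ell_u=\log\frac{1+u}{1-u}$ and $\chi_\omega(1)=0$. This is real and even in $\omega$. Put

$$\psi_\mu(\omega)=\int(1-\chi_\omega)\,d\mu,\qquad w(\omega)=\frac1{(1+4\omega^2)\cosh\pi\omega}>0.$$

Log-likelihood ratios of independent outputs add. Also, $B(\mathrm{Poi}(\mu),\delta_u)$ is the entropy decrease caused by one more output of $\delta_u$. Hence

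$$V(\mu)=\int we^{-\psi_\mu}\,d\omega,\qquad B(\mathrm{Poi}(\mu),\nu)=\int we^{-\psi_\mu}\psi_\nu\,d\omega .$$

The function $y\mapsto e^{-y}+e^{-x}y$ is minimized at $y=x$. So $V(\nu)+B(\mathrm{Poi}(\mu),\nu)$ is minimized at $\nu=\mu$.

Next, $\mathbb Ee^{-L/2}=e^{-J(\mu)}$, and $\log(1+x)\le\sqrt x$ gives the upper bound. For the lower bound, tilt the law of $L$ by $e^{-L/2}$. The tilted law is symmetric compound Poisson, with variance $\int\ell_u^2\sqrt{1-u^2}\,d\mu\le CJ(\mu)$. Since $e^{L/2}\log(1+e^{-L})\ge(\log2)e^{-|L|/2}$, Jensen's inequality completes the proof. ∎

**Proof of Lemma 2.** (a) $I_f(\pi)$ is the mean divergence between signs with means $\rho f(U)$ and $\rho f(M)$. By the Pinsker and $\chi^2$ bounds, it lies between $\rho^2/2$ and $C$ times

$$\mathbb E(f(U)-f(M))^2=\sum_S\hat f(S)^2\big(1-(\mathbb EM_1^2)^{|S|}\big).$$

Now $\mathbb EM_1^2\le1-2p$, with equality for erasure channels. Apply (2).

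(b) Take $\mu=0$, or the multiple of $\delta_{1/2}$ with $J(\mu)=\log(1/q)$. Use Lemma 1 and $h(a/2)-h(1/2)\le C(1-a)$.

(c) The $U_j$ are independent given $Z$, so (5) is at most $I_f(\pi)$. Take $\mu=\alpha\mu_\pi$ in the definition of $\varphi$, and use Lemma 1.

(d) Let $\mu=\mu_{\mathrm{BEC}_{2t}}$ and $\pi=\mathrm{Poi}(\alpha\mu)$. Let $A\subseteq[d]$ contain each coordinate independently with probability $1-2t$. Discarding $Z_j$ for $j\notin A$ gives

$$I_f(\pi)\le H(Y\mid A,Z_A)-h(\rho)=I(U_A;Y\mid A,Z_A)+I_f(\mathrm{BEC}_{2t}).$$

For fixed $A$, the chain rule and independence bound the mutual information by $\sum_{j\in A}I(U_j;Y\mid Z_j,U_{A\setminus j})$. The mean of this sum is at most $B(\pi,\mu)$. Since $\varphi(\pi)=V(\alpha\mu)+\alpha B(\pi,\mu)$ by Lemma 1, (d) follows.

(e) Let $\Delta(a,b)=1-\frac12\sum_{y=\pm1}\sqrt{(1+y\rho a)(1+y\rho b)}$. On $[-1,1]^2$ this function is Lipschitz, with $\Delta(a,b)\le C(a-b)^2$ and $\Delta\le\Delta(1,-1)=\kappa$.

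The $j$-th term of $J_f(\pi)$ is one minus the Bhattacharyya coefficient of the laws of $(Y,Z_{-j})$ given $U_j=\pm1$. That is,

$$J_f(\pi)=\sum_j\mathbb E\,\Delta\big(f(M^{j\to1}),f(M^{j\to-1})\big), \tag{17}$$

where $M^{j\to\pm1}$ is $M$ with coordinate $j$ reset. Replacing $M$ by $U$ gives $\kappa\,\mathrm{Inf}(f)$. The error is $O(d^2p)$, because $f$ is 1-Lipschitz in each coordinate and $\mathbb E|M_i-U_i|\le4p$. ∎

**Proof of Lemma 4.** Let $T\subseteq[d]$ contain each coordinate independently with probability $2t$. Let $F$ be the Boolean function of the coordinates in $T$ obtained by fixing the others to $U_{T^c}$. Write $W_1(F)$ and $W_{>1}(F)$ for its Fourier weights at level one and above level one. By (2) and orthogonality,

$$\mathbb E\,\mathrm{Var}F=2tN(t),\qquad\mathbb E\,W_1(F)=2t\,\mathrm{NS}'(t).$$

The $j$-th term of (17) does not depend on whether $j$ is erased. Hence

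$$2t\,J_f(\mathrm{BEC}_{2t})=\mathbb E\sum_{j\in T}\Delta\big(\hat F(\emptyset)+\hat F(j),\ \hat F(\emptyset)-\hat F(j)\big). \tag{18}$$

The sum is at most $C\,\mathrm{Var}F$, which proves the first assertion.

Now let $t$ be $K$-flat. By concavity, $\mathrm{NS}'(t)\ge2N(2t)-N(t)\ge(1-2/K)N(t)$. Therefore

$$\mathbb E\,W_{>1}(F)\le(2/K)\,\mathbb E\,\mathrm{Var}F. \tag{19}$$

We use two results on Boolean functions, both with absolute constants.

- The FKN theorem [22]: $F$ differs from a constant or a signed coordinate on an $O(W_{>1}(F))$ fraction of inputs.
- The level-one inequality [23, Sec. 5.4]: if $F$ takes its rarer value with probability $\beta$, then $W_1(F)=O(\beta^2\log(1/\beta))$.

Fix a small $\eta>0$, and let $\mathcal G$ be the event that $\max_j|\hat F(j)|\ge1-\eta$. Outside $\mathcal G$ we have $\mathrm{Var}F\le C_\eta W_{>1}(F)$. Indeed, this is trivial unless $W_{>1}(F)$ is small in terms of $\eta$. In that case FKN makes $F$ nearly constant, and then $W_1(F)\le\frac12\mathrm{Var}F$.

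For $K$ large in terms of $\eta$, (19) thus gives

$$\mathbb E[\mathrm{Var}F;\mathcal G^c]\le\eta\cdot2tN(t),\qquad\Pr[\mathcal G]=(1+O(\eta))\,2tN(t).$$

On $\mathcal G$ the sum in (18) is at most $\kappa+O(\eta)$. This proves the upper bound at flat scales.

For the lower bound, degrade $\pi$ to a binary symmetric channel with crossover probability $t/K$, followed by erasure on $T$. This cannot increase $J_f$, by data processing for Bhattacharyya coefficients. For the degraded channel, (18) holds with $F$ replaced by $G(x_T)=f(x_T,M_{T^c})$.

The value $G(U_T)$ is the best mean-square predictor of $f(U)$ from $U_T$ and the noisy coordinates outside $T$. One competing predictor is $f$ evaluated at a fully noisy copy of $U$. So

$$\mathbb E\|F-G\|_2^2\le4\,\mathrm{NS}(t/K)\le8tN(t)/K.$$

For large $K$, Markov's inequality shows that $\mathcal G\cap\{\|F-G\|_2\le\eta\}$ has probability at least $(1-O(\eta))\,2tN(t)$. On this event some $j$ has $|\hat G(j)|\ge1-2\eta$. Since $|G|\le1$, we then have $|\hat G(\emptyset)|\le2\eta$. That $j$ contributes at least $\kappa-O(\eta)$ to the sum. Choosing $\eta$ small finishes the proof. ∎

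## Appendix B. Proof of Lemma 3

### 1. Concentration

A *system* on $n'$ nodes consists of uniform labels $X$ and data $\mathcal D$ made of blocks that are independent given $X$. Block $j$ specifies a node set $A_j$ independent of $X$, and depends on $X$ only through $X_{A_j}$. We require that $\sum_j\mathbb E|A_j|^2=O(n'\bar d^3)$, and that the law of $P(X\mid\mathcal D)$ given $X$ does not depend on $X$.

All data sets below qualify. Poisson families of samples can be split into blocks of mean size at most one. Flipping a label is undone by flipping the signs and outputs attached to that node.

Let $\mathcal D_{-j}$ omit block $j$. By Bayes' rule, with $A=A_j$,

$$\frac{P(X\mid\mathcal D)}{P(X\mid\mathcal D_{-j})}=\frac{P(X_A\mid\mathcal D)}{P(X_A\mid\mathcal D_{-j})}.$$

Given $A$, each probability on the right is below $2^{-|A|}e^{-y}$ with probability at most $e^{-y}$. Its logarithm therefore has second moment $O(|A|^2)$. The Efron–Stein inequality, applied conditionally on $X$, gives

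$$\mathrm{Var}\log P(X\mid\mathcal D)=O(n'\bar d^3). \tag{20}$$

This proves the variance claim.

From now on, tuples are drawn with replacement. This changes $O(\alpha d^2)$ samples in expectation, and so changes the entropy by $O(\bar d^3)$.

We describe a sample by its hidden uniform input $U\in\{\pm1\}^d$, its output $Y$, and its $d$ *links* $(i_j,U_jX_{i_j})$. The next lemma says that a link acts like a fixed channel.

### 2. Replacing a link by a channel

Consider a system with $n^{0.9}\le n'\le n$, and let $i$ be an independent uniform node. A *pin* reveals a uniform node and its label. Let $\mathcal P_j$ denote $j$ fresh pins, and put

$$k=\lfloor n'n^{-1/4}/2\rfloor,\qquad\iota=I(X_i;\mathcal P_k\mid\mathcal D,i),\qquad\zeta=(\iota+n^{-1/8})^{1/4}.$$

The *marginal channel* $\Pi$ of the system is the law of $|\langle X_i\rangle_{\mathcal D,i}|$.

**Lemma 5.** *Let a sign $U$ and an observation $R$ be jointly distributed with $(X,\mathcal D)$, with $I(X;U,R\mid\mathcal D)\le\sqrt n$. Let $i$ be independent of all of these. Then*

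$$I(X_i;U,R\mid\mathcal D,i)\le\zeta^4, \tag{21}$$

$$H(UX_i\mid\mathcal D,R,i)=\mathbb E\,g_\Pi(\langle U\rangle_{\mathcal D,R})+O(\zeta). \tag{22}$$

*Proof.* We have $I(\mathcal P_k;U,R\mid\mathcal D)\le\sqrt n$. By the chain rule, some $j<k$ satisfies

$$I(X_i;U,R\mid\mathcal D,\mathcal P_j,i)\le\sqrt n/k\le n^{-1/8}.$$

Adding $I(X_i;\mathcal P_j\mid\mathcal D,i)\le\iota$ proves (21).

By (21) and Pinsker's inequality,

$$\mathbb E\big|\langle UX_i\rangle_{\mathcal D,R,i}-\langle U\rangle_{\mathcal D,R}\langle X_i\rangle_{\mathcal D,i}\big|\le\mathbb E\big|\langle X_i\rangle_{\mathcal D,R,U,i}-\langle X_i\rangle_{\mathcal D,i}\big|\le\sqrt2\,\zeta^2.$$

The function $h$ is $\frac12$-Hölder. So the left side of (22) equals $\mathbb E\,\tilde g(\langle U\rangle_{\mathcal D,R})+O(\zeta)$, where

$$\tilde g(u)=\frac1{n'}\sum_{l}h(u\langle X_l\rangle_{\mathcal D}).$$

This random function has mean $g_\Pi$. It remains to show that $\mathbb E\|\tilde g-g_\Pi\|_\infty=O(\zeta)$.

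Fix $u\in[0,1]$. Let $K=(K_1,\dots,K_k)$ be observations of $k$ independent uniform nodes through $\delta_u$. Let $\Gamma$ be the mutual information between $X$ and $K$ given the realized value of $\mathcal D$. Subadditivity gives $\Gamma/k\le\tilde g(u)-h(u)$. In expectation,

$$I(X;K_j\mid\mathcal D,K_{<j})=I(X;K_j\mid\mathcal D)-I(K_j;K_{<j}\mid\mathcal D)\ge g_\Pi(u)-h(u)-\iota .$$

So the nonnegative variable $\tilde g(u)-h(u)-\Gamma/k$ has mean at most $\iota$. Moreover,

$$\Gamma=\mathbb E\big[\log P(X\mid\mathcal D,K)-\log P(X\mid\mathcal D)\,\big|\,\mathcal D\big].$$

By (20), $\Gamma/k$ has standard deviation $O(\sqrt{n'\bar d^3}/k)=O(n^{-1/8})$. Hence $\mathbb E|\tilde g(u)-g_\Pi(u)|=O(\zeta^4)$. Sum this over a grid of spacing $\zeta^2$, and use Hölder continuity between grid points. ∎

We need two consequences.

*Replacement.* Let signs $U_1,\dots,U_r$ and a discrete variable $T$ be jointly independent of $(X,\mathcal D)$, with $r\le\sqrt n$. Let $L_j=(i_j,U_jX_{i_j})$ be fresh links, and let $Z_j$ be $\Pi$-outputs of the $U_j$. Then

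$$H(T\mid\mathcal D,L_1,\dots,L_r)=H(T\mid Z_1,\dots,Z_r)+O(r\zeta). \tag{23}$$

To see this, replace one link at a time, with $R=(Z_{<j},L_{>j})$. We have

$$I(T;L_j\mid\mathcal D,R)=H(U_jX_i\mid\mathcal D,R,i)-H(U_jX_i\mid\mathcal D,R,T,i),$$

$$I(T;Z_j\mid\mathcal D,R)=\mathbb E\,g_\Pi(\langle U_j\rangle_{\mathcal D,R})-\mathbb E\,g_\Pi(\langle U_j\rangle_{\mathcal D,R,T}),$$

where the second identity follows from (4). The variables $(U_j,R,T)$ depend on $X$ through at most $r$ labels, so Lemma 5 applies. It shows that the two expressions differ by $O(\zeta)$, which proves (23). The second identity also gives

$$|I_f(\pi)-I_f(\pi')|\le2d\,\|g_\pi-g_{\pi'}\|_\infty. \tag{24}$$

*Pinning.* One *level* of pinning adds $\mathrm{Poisson}(n'n^{-1/4})$ pins. Let $\ell_*=\lfloor n^{1/8}\rfloor$. Suppose that $\mathcal D^0,\dots,\mathcal D^{\ell_*}$ are systems, and that $\mathcal D^\ell$ with one more level is a degraded version of $\mathcal D^{\ell+1}$. A level contains $k$ pins with probability at least $1/2$, so

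$$\iota(\mathcal D^\ell)\le2\big[H(X_i\mid\mathcal D^\ell,i)-H(X_i\mid\mathcal D^{\ell+1},i)\big].$$

Telescoping and Jensen's inequality give

$$\frac1{\ell_*}\sum_{\ell<\ell_*}\zeta(\mathcal D^\ell)=O(n^{-1/32}). \tag{25}$$

Adding at most $\ell_*$ levels lowers the entropy of $X$ by $O(n^{7/8})$.

### 3. Lower bound on the entropy

Fix $\pi$. Condition on the number $m$ of samples. We may assume $m\le2n\bar d$, since the complement has exponentially small probability. Number the hidden inputs of all samples as $U_1,\dots,U_{md}$, with links $L_1,\dots,L_{md}$.

We remove the links one by one. Link $L_s$ is replaced by two observations: a $\pi$-output $Z_s$ of $U_s$, and an observation $K_s$ of a fresh uniform node through a channel $\gamma_s^\ell$. These channels are defined recursively. Let $\mathcal D_s^\ell$ consist of

- $\ell$ levels of pins and all the outputs $Y$;
- the pairs $(Z_r,K_r)$ for $r<s$;
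- the links $L_r$ for $r>s$.

Then $\gamma_s^\ell$ is the law of $|\langle U_s\rangle_{\mathcal D_s^\ell}|$.

We claim that $\mathcal D_s^\ell$ with one more level of pins is a degraded version of $\mathcal D_s^{\ell+1}$, as an observation of $(X,U)$. This follows by induction on $s$. Indeed, for $r<s$ the channel $\gamma_r^\ell$ is equivalent to $x\mapsto(\mathcal D_r^\ell,xU_r)$, and so is a degraded version of $\gamma_r^{\ell+1}$.

By (25), we can fix $\ell$ such that $\sum_s\zeta_s=O(md\,n^{-1/32})$, where $\zeta_s=\zeta(\mathcal D_s^\ell)$. We now drop the superscript. Let $\Pi_s$ be the marginal channel of $\mathcal D_s$.

Let $H_s$ be the conditional entropy of $(X,U)$ after $s$ replacements. Then

$$H_{s-1}-H_s=I(U_s;Z_s\mid\mathcal D_s)+I(X;K_s\mid\mathcal D_s)-I(Z_s;K_s\mid\mathcal D_s)-H(U_sX_i\mid\mathcal D_s,i).$$

By (4), the first two terms are $\int g_\pi\,d\gamma_s-g_\pi(1)$ and $\int(g_{\Pi_s}-h)\,d\gamma_s$. By (21), the third mutual information is at most $\zeta_s^4$. By (22), the last entropy is $\int g_{\Pi_s}d\gamma_s+O(\zeta_s)$. The unknown channel $\Pi_s$ cancels, leaving

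$$H_{s-1}-H_s=B(\pi,\gamma_s)-g_\pi(1)+O(\zeta_s). \tag{26}$$

After all replacements, $X$ and $U$ are observed separately, so

$$H_{md}=m\big(d\,g_\pi(1)-I_f(\pi)\big)+H(X\mid\text{pins},K_1,\dots,K_{md}).$$

Put $\nu=\frac1n\sum_s\gamma_s$. The observations $K_s$ that fall on a given node are within total variation $md/n^2$ of an output of $\mathrm{Poi}(\nu)$. So the last entropy is at least $nV(\nu)-O(n^{7/8})$. Summing (26) gives

$$H_0\ge n\big[V(\nu)+B(\pi,\nu)\big]-mI_f(\pi)-O(n^{39/40})\ge n\varphi(\pi)-mI_f(\pi)-O(n^{39/40}).$$

Here $H_0$ is the entropy of $X$ given the samples and pins, and the error is uniform in $\pi$. Averaging over $m$ and optimizing over $\pi$ gives $H(X\mid\mathcal D)\ge n\Phi(\alpha)-O(n^{39/40})$.

### 4. Upper bound on the entropy

Let $\mathsf H_{n'}$ be the conditional entropy of the labels in the model with $n'$ nodes, $\mathrm{Poisson}(\alpha n')$ samples and $\ell$ levels of pins. We bound its increments for $n^{0.9}\le n'<n$.

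From the model on nodes $\{0,\dots,n'\}$, delete node $0$ and everything that involves it. Call the result $\mathcal C$, with labels $X$, marginal channel $\Pi$ and parameter $\zeta$. By (25), we can fix $\ell$ so that the average of $\zeta$ over $n'$ is $O(n^{-1/32})$.

*Restoring the smaller model.* The system $\mathcal C$ has $\alpha n'(\frac{n'}{n'+1})^{d-1}$ samples on average. This is at most $\alpha(d-1)$ fewer than the model on $n'$ nodes. By (23), one fresh sample carries information $I_f(\Pi)+O(d\zeta)$ about $X$ given $\mathcal C$. By subadditivity,

$$\mathsf H_{n'}\ge H(X\mid\mathcal C)-\alpha(d-1)I_f(\Pi)-O(\bar d^3\zeta). \tag{27}$$

*Restoring node $0$.* Let $\mathcal S$ contain, for each $j\le d$, $\mathrm{Poisson}(\alpha)$ samples with node $0$ in position $j$ and uniform old nodes elsewhere. The model on $n'+1$ nodes can be coupled with $(\mathcal C,\mathcal S)$ so that they differ in $O(\alpha d^2/n'+n^{-1/8})=O(\zeta)$ samples and pins in expectation. We may therefore use $(\mathcal C,\mathcal S)$ in its place, at a cost of $O(\zeta)$ in each conditional entropy.

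Condition on the number $b$ of samples in $\mathcal S$ and on the positions of node $0$. The event $bd>\sqrt n$ contributes a superpolynomially small amount. Let $T$ consist of the $b$ outputs and the $b$ signs at node $0$. By (23),

$$\begin{aligned}I(X,X_0;\mathcal S\mid\mathcal C)&=H(T\mid\mathcal C,\text{links to old nodes})-b(\log2+h(\rho))\\&=I(X_0;T,Z)+H(T\mid Z,X_0)-b(\log2+h(\rho))+O(bd\zeta).\end{aligned}$$

Now average over the conditioning. The pair $(T,Z)$ is an output of $\pi'=\mathrm{Poi}(\nu)$ on input $X_0$, where $\nu=\alpha\mu_\Pi$. A sample with node $0$ in position $j$ contributes

$$\log2+H(Y\mid Z_{-j},U_j)=\log2+h(\rho)+I_f(\Pi)-I(U_j;Y\mid Z_1,\dots,Z_d)$$

to $H(T\mid Z,X_0)$. Using (5), we get

$$\mathsf H_{n'+1}=H(X\mid\mathcal C)+V(\nu)+B(\Pi,\nu)-\alpha d\,I_f(\Pi)+O(\bar d^3\zeta). \tag{28}$$

*The channels $\Pi$ and $\pi'$ are close.* Let $\xi$ be an independent sign of mean $u$. Applying (23) to $(X_0\xi,T)$ and to $T$, and subtracting, gives

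$$H(X_0\xi\mid\mathcal C,\mathcal S)=g_{\pi'}(u)+O(\bar d^3\zeta).$$

For a uniform old node $i$, (21) with $R=\mathcal S$ gives $H(X_i\xi\mid\mathcal C,\mathcal S,i)=g_\Pi(u)+O(\zeta)$. The nodes of the model on $n'+1$ nodes are exchangeable, so these two entropies differ by $O(\zeta)$. Therefore

$$\|g_\Pi-g_{\pi'}\|_\infty=O(\bar d^3\zeta).$$

Subtract (27) from (28). Then replace $\Pi$ by $\pi'$, using (24) and the fact that $\nu$ has mass $\alpha d$. By Lemma 1,

$$\mathsf H_{n'+1}-\mathsf H_{n'}\le\varphi(\pi')-\alpha I_f(\pi')+O(\bar d^5\zeta)\le\Phi(\alpha)+O(\bar d^5\zeta).$$

Sum over $n'$, use $\Phi\ge0$, and remove the pins. This gives

$$H(X\mid\mathcal D)\le n\Phi(\alpha)+O\big(n^{0.9}+\bar d^5n^{31/32}\big)=n\Phi(\alpha)+O(n^{39/40}).\qquad∎$$
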